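# Undecidability of Stability and Output Feedback Stabilization for Linear PDEs in One Spatial Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that no algorithm decides exponential stability, or boundary stabilizability, of systems of linear time-invariant partial differential equations on an interval with rational polynomial coefficients. This holds already for one fixed energy-conserving system of dispersive equations of very high order, in which only the actuator and sensor matrices vary. Consequently, every sound and computable hierarchy of semidefinite programs fails, at all levels, on some exponentially stable system. The stability result does not cover second-order equations. For vector-valued, uniformly parabolic equations of second order, with actuation and measurement at both ends, we prove that the minimum-phase property is undecidable. The proofs encode integer polynomial equations in the high-frequency phases of dispersive waves.

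## I. Introduction

Linear Partial Differential Equations (PDEs) on an interval describe diffusion, transport and waves, and are often controlled through their boundary values. For linear Ordinary Differential Equations (ODEs), stability and stabilizability are settled by Linear Matrix Inequalities. Even static output feedback, which is NP-hard [1], [2], is decidable [3]. This paper asks whether a comparable computational theory can exist for linear PDEs in one spatial variable.

Gahlawat and Peet [4], [5] proposed such a theory for scalar parabolic equations with polynomial coefficients. They parameterized Lyapunov operators by polynomial multipliers and kernels, and enforced positivity using Sum-of-Squares (SOS). Each polynomial degree then yields a Semidefinite Program (SDP). They described the ideal method as one which finds a controller whenever there is one, and suggested extensions to coupled equations and to other types of PDE. The approach has since grown into the Partial Integral Equation framework, which treats coupled equations of arbitrary spatial order [6], [7]. The resulting SDPs give sufficient conditions for stability. Our question is whether these tests, or any others, can also be made necessary.

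Several impossibility results are known for other models. Boundedness of switched linear systems is undecidable [8], as is the spectral gap of quantum spin chains in the infinite-size limit [9]. For linear PDEs in many variables, Hilbert's tenth problem can be encoded by assigning one variable to each integer unknown, as in [10]. For instance, $w_t=-P(-i\nabla)^2w$ on a torus is exponentially stable exactly when the integer polynomial $P$ has no integer root. This device is unavailable on an interval, where the eigenvalues are the zeros of a single function of one variable. Arithmetic conditions do occur in one-dimensional control, notably for the Korteweg–de Vries equation [11] and for networks of strings [12]. However, we know of no earlier undecidability result for stability of linear time-invariant PDEs on an interval.

In this paper, we construct an energy-conserving plant whose actuator and sensor matrices depend affinely on an integer $e$. If the $e$-th Turing machine halts on only finitely many inputs, an explicit static output feedback stabilizes the plant exponentially. Otherwise, no controller achieves a uniformly bounded quadratic cost. Hence neither exponential stability nor its failure has a complete system of finite certificates. We then realize the closed-loop eigenvalues as the zeros of a second-order parabolic system.

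The idea of packing many unknowns into one real variable by means of oscillations is due to Richardson [13]; see also [14]. His construction uses sines of sines, which the transfer functions of our equations do not supply. We replace this composition by an identity between the fractional parts of $\xi$ and $\xi^3$, and realize the resulting test through a boundary condition. Our building blocks are higher-order versions of the boundary control system in [11]. The frequency-domain treatment of damped conservative systems is standard [15], [16].

The results have limits. The number and the orders of the equations are fixed, but enormous. We do not prove that stability of parabolic or second-order systems is undecidable. Finally, our statement on synthesis concerns methods which, like the SOS method, never return an incorrect controller.

## II. Notation

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2$. The latter symbol also denotes the Euclidean inner product. The Sobolev space of order $k$ is $H^k$. All systems are real, and are complexified when spectra are discussed. The set $\mathbb N$ contains $0$.

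The notation $f\lesssim g$ means $f\le cg$, where $c$ does not depend on the frequency or on the functions and vectors being estimated. We write $f\asymp g$ if $f\lesssim g\lesssim f$.

## III. Background

We consider plants of the form

$$\partial_tw_j=\sum_{p=0}^{k_j}a_{jp}(x)\,\partial_x^pw_j,\qquad j=1,\dots,n,\quad x\in[0,1],\tag{1}$$

$$G_0\Gamma w=G_1u,\qquad y=G_2\Gamma w.\tag{2}$$

Here $a_{jp}\in\mathbb Q[x]$, and $a_{jk_j}$ has no zero in $[0,1]$. The vector $\Gamma w$ lists the values of $\partial_x^pw_j$, $p<k_j$, at $x=0$ and $x=1$. The $G_i$ are rational matrices. A plant is therefore specified by finitely many rational numbers.

A *trajectory* is a limit of classical solutions, with $w$ converging in $C([0,T];L_2)$ and $u$ in $L_2(0,T)$ for every $T$. The plant is *stabilizable* if there is a $c$ such that every initial state has a trajectory with

$$\int_0^\infty\big(\|w(t)\|^2+|u(t)|^2\big)\,dt\le c\,\|w(0)\|^2.\tag{3}$$

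No restriction is placed on how $u$ is generated. Thus the definition covers nonlinear, time-varying and infinite-dimensional controllers.

**Theorem 1** ([17], [18]). *Let $\mathcal A$ generate a contraction semigroup on a Hilbert space and have no spectrum on the imaginary axis. Then every orbit tends to zero. The semigroup is exponentially stable if and only if $\sup_{\omega\in\mathbb R}\|(i\omega-\mathcal A)^{-1}\|<\infty$.*

### A. Diophantine Sets

A subset of $\mathbb N$ is *recursively enumerable* (r.e.) if some algorithm lists its elements. Let $W_e$ be the set of inputs on which the $e$-th Turing machine halts, and let

$$\mathrm{FIN}=\{e:\ W_e\text{ is finite}\}.$$

This set is $\Sigma_2^0$-complete [19]. In particular, neither FIN nor its complement is r.e., and FIN is undecidable even with an oracle for the halting problem.

**Theorem 2** (Davis–Putnam–Robinson–Matiyasevich [20]). *There is an integer polynomial $P_0$ such that $N\in W_e$ if and only if $P_0(e,N,x_1,\dots,x_s)=0$ for some $x\in\mathbb N^s$.*

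Replace each argument of $P_0$ by a sum of four new variables. By Lagrange's four-square theorem, we obtain an integer polynomial $P$ and integer linear forms $E,F$ in $r$ variables such that

$$W_e=\{F(\nu^2):\ \nu\in\mathbb Z^r,\ P(\nu^2)=0,\ E(\nu^2)=e\},\tag{4}$$

where $\nu^2=(\nu_1^2,\dots,\nu_r^2)$. We fix $P,E,F$ throughout.

## IV. A Limit on Analysis and Synthesis of PDEs

Our main result is the following.

**Theorem 3.** *There exist plants $\Pi_e$, $e\in\mathbb N$, of the form (1)–(2), a computable sequence of rationals $\epsilon_e>0$, and a fixed weighted norm equivalent to the $L_2$ norm, with the following properties.*

*The equations (1) and the matrix $G_0$ do not depend on $e$, while $G_1$ and $G_2$ are affine in $e$. For $u=0$, the norm is conserved. For $u=-\epsilon_ey$, the closed-loop operator $\mathcal A_e$ has compact resolvent and generates a contraction semigroup whose orbits all tend to zero. Moreover, the following are equivalent.*

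1. *$W_e$ is finite.*
2. *The semigroup generated by $\mathcal A_e$ is exponentially stable.*
3. *The real parts of the eigenvalues of $\mathcal A_e$ have a negative supremum.*
4. *$\Pi_e$ is stabilizable.*

*The plants may equivalently be written with constant rational coefficients on $[0,\pi]$.*

Theorem 3 is proved in Sections V–VIII. To state its consequences, we define a *hierarchy* to be an algorithm which assigns to a system and a level $d\in\mathbb N$ finitely many polynomial equations and inequalities, with rational coefficients and real unknowns. This includes SDPs and bilinear matrix inequalities, whatever Lyapunov parameterization produced them. A hierarchy is *sound* if feasibility at some level implies exponential stability.

**Corollary 1.** *For systems of the form (1)–(2), the following hold.*

1. *Exponential stability and stabilizability are undecidable, even with an oracle for the halting problem.*
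2. *Every sound hierarchy is infeasible at all levels for infinitely many exponentially stable $\mathcal A_e$.*
3. *No algorithm returns a controller whenever an exponentially stabilizing static output feedback exists, while returning only controllers which achieve (3).*
4. *No algorithm distinguishes systems whose semigroup has norm at most $2e^{-t}$, in the norm of Theorem 3, from systems having infinitely many eigenvalues with real part above $1/2$.*

*Proof.* Part 1 is immediate from Theorem 3.

For part 2, feasibility at a given level is decidable [3]. The indices certified by a sound hierarchy thus form an r.e. subset of FIN. If this subset omitted only finitely many indices, FIN would be r.e.

An algorithm as in part 3 would return a controller for $\Pi_e$ exactly when $e\in\mathrm{FIN}$. Again FIN would be r.e.

For part 4, consider $N\mathcal A_e+I$ for $N=1,2,\dots$. If $e\in\mathrm{FIN}$, the contraction semigroup of $\mathcal A_e$ has norm at most $1/2$ at some time $t_0$, and hence at most $2\cdot2^{-t/t_0}$ at time $t$. So $N\mathcal A_e+I$ is of the first kind for large $N$. If $e\notin\mathrm{FIN}$, the real parts of the eigenvalues of $\mathcal A_e$ are negative with supremum zero. So $N\mathcal A_e+I$ is of the second kind for every $N$. Running the algorithm on all pairs $(e,N)$ in parallel would enumerate FIN. ∎

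Part 4 shows that the difficulty is not confined to marginally stable systems.

## V. Dispersive Lines

The plants are assembled from scalar equations which shift the phase of a signal without changing its amplitude.

**Definition 1.** Let $k=2m+1\ge3$, $\ell>0$ and $\beta\in\{0,1\}$. A *line of type $(k,\ell,\beta)$* is the equation

$$w_t=\mathcal Lw,\qquad \mathcal L=(-1)^{m+1}\big(\partial_z^k-\beta k\,\partial_z^{k-2}\big),\qquad z\in[0,\ell].$$

Its solutions are required to be *clamped*, meaning that $w\in H^k(0,\ell)$ and $w^{(p)}(0)=w^{(p)}(\ell)=0$ for $p<m$. We write

$$w^{\rm in}=w^{(m)}(0),\qquad w^{\rm out}=w^{(m)}(\ell).$$

The next two lemmas are proved in the Appendix.

**Lemma 1.** *For clamped $w$ and $v$,*

$$\langle\mathcal Lw,v\rangle+\langle w,\mathcal Lv\rangle=w^{\rm in}\overline{v^{\rm in}}-w^{\rm out}\overline{v^{\rm out}}.\tag{5}$$

*For each real $\omega$, there is a unique clamped $\varphi_\omega$ with $\mathcal L\varphi_\omega=i\omega\varphi_\omega$ and $\varphi_\omega^{\rm in}=1$. It depends real-analytically on $\omega$. The gain $S(\omega):=\varphi_\omega^{\rm out}$ satisfies $|S(\omega)|=1$ and $S(-\omega)=\overline{S(\omega)}$. If $w$ is clamped and $f=(i\omega-\mathcal L)w$, then*

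$$\|w-w^{\rm in}\varphi_\omega\|_{H^1}+|w^{\rm out}-S(\omega)w^{\rm in}|\lesssim\|f\|.\tag{6}$$

**Lemma 2.** *Let $\eta=\omega^{1/k}$ and $\omega\to+\infty$. Then $\|\varphi_\omega\|\asymp\omega^{-m/k}$. Furthermore, for some $c>0$ and some $\vartheta_k$ of modulus one which depends only on $k$,*

$$S(\omega)=\vartheta_ke^{-i\ell\eta}\times\begin{cases}1+O(e^{-c\eta}),&\beta=0,\\[2pt] 1+i\ell/\eta+O(\eta^{-2}),&\beta=1.\end{cases}$$

Since $m/k\ge1/3$, every line satisfies

$$\|\varphi_\omega\|\lesssim(1+|\omega|)^{-1/3},\qquad\omega\in\mathbb R.\tag{7}$$

For $k=3$, the two sides are comparable.

## VI. Stability Analysis of Ring Networks

In this section, we build a plant whose stability depends on the size of a prescribed polynomial in the gains.

Fix $d$ types of line, with gains $\mathbf S=(S_1,\dots,S_d)$. Fix also a *closing line* of type $(3,\ell_*,0)$ with gain $S_*$, a sign $\varsigma=\pm1$, an integer $D\ge1$, and a vector-valued integer polynomial

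$$h(\zeta)=\sum_{\alpha\in\{0,\dots,D\}^d}h_\alpha\zeta^\alpha .$$

For each $\alpha$, form a ring of $dD+1$ lines, labelled $(\alpha,0),\dots,(\alpha,dD)$. The ring consists of $D$ lines of each of the $d$ types, followed by one closing line. Put $p_\alpha=\sum_j\alpha_j$, and order the ring so that its first $p_\alpha$ lines include exactly $\alpha_j$ lines of type $j$.

Let $w$ collect the states of all lines, with the product $L_2$ norm. Define an orthogonal matrix $U$ and an integer matrix $B$ by

$$(Ub)_{\alpha,p+1}=b_{\alpha,p},\qquad (Ub)_{\alpha,0}=\varsigma\, b_{\alpha,dD},$$

$$B^Ta=\Big((a_{\alpha,0}-a_{0,0})_{\alpha\ne0},\ \ \sum_\alpha h_\alpha\,a_{\alpha,p_\alpha}\Big).$$

**Definition 2.** The *ring network* consists of these lines, with

$$w^{\rm in}=Uw^{\rm out}+Bu,\qquad y=B^TUw^{\rm out}.\tag{8}$$

Its closed-loop operator $\mathcal A$ is obtained by setting $u=-\epsilon y$, where $\epsilon=1/\operatorname{tr}(B^TB)$. A *resonance* is a real $\omega$ at which

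$$R(\omega):=\varsigma\,S_*(\omega)\prod_{j=1}^dS_j(\omega)^D$$

equals $1$.

Let $\Delta(\omega)$ be the diagonal matrix of the gains of all lines. Let $v(\omega)$ be the vector whose $(\alpha,p)$ entry is the product of the gains of the first $p$ lines of ring $\alpha$. Then $v_{\alpha,0}=1$ and $v_{\alpha,p_\alpha}=\mathbf S^\alpha$, so that

$$B^Tv=\big(0,h(\mathbf S)\big),\qquad (v-U\Delta v)_{\alpha,p}=\begin{cases}1-R,&p=0,\\0,&p>0.\end{cases}\tag{9}$$

**Lemma 3.** *Let $\kappa(\omega)=|h(\mathbf S(\omega))|+|1-R(\omega)|$. Then, for every complex vector $a$,*

$$\kappa(\omega)\,|a|\lesssim|a-U\Delta(\omega)a|+|B^Ta|.$$

*Proof.* Denote the right side by $\delta$. The first block of $B^Ta$ gives $|a_{\alpha,0}-a_{0,0}|\le\delta$. We also have $|a_{\alpha,p+1}-\Delta_{\alpha,p}a_{\alpha,p}|\le\delta$. Since the gains have modulus one, induction on $p$ gives $|a-a_{0,0}v|\lesssim\delta$.

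Applying $B^T$ and $I-U\Delta$ to $a-a_{0,0}v$ and using (9), we obtain $\kappa|a_{0,0}|\lesssim\delta$. The result follows because $\kappa$ and $|v|$ are bounded. ∎

**Theorem 4.** *The ring network conserves the norm when $u=0$. The operator $\mathcal A$ has compact resolvent and generates a contraction semigroup. Suppose that $h(\mathbf S(\omega))\ne0$ at every resonance. Then $\mathcal A$ has no imaginary spectrum, and the following hold.*

1. *If $\liminf_{\omega\to+\infty}\omega^{1/3}|h(\mathbf S(\omega))|>0$, the closed loop is exponentially stable.*
2. *If the closed loop is exponentially stable, the plant is stabilizable.*
3. *If $\omega^{1/3}|h(\mathbf S(\omega))|\to0$ along some sequence of resonances tending to $+\infty$, the plant is not stabilizable.*
4. *If the closed loop is not exponentially stable, $\mathcal A$ has eigenvalues with real parts tending to zero.*

*Proof.* By (5), (8) and the choice of $\epsilon$, every $w$ in the domain of $\mathcal A$ satisfies

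$$2\operatorname{Re}\langle\mathcal Aw,w\rangle=-2\epsilon|y|^2+\epsilon^2|By|^2\le-\epsilon|y|^2.\tag{10}$$

Thus $I-\mathcal A$ is injective. The equation $(I-\mathcal A)w=f$ is a boundary value problem for ODEs in which the number of boundary conditions equals the total order. It is therefore solvable for every $f$. The Lumer–Phillips theorem gives a contraction semigroup, and the resolvent is compact by Sobolev embedding. The same argument with $\epsilon=0$ gives a norm-preserving semigroup.

Now let $(i\omega-\mathcal A)w=f$ and $a=w^{\rm in}$. By (6), $|w^{\rm out}-\Delta a|\lesssim\|f\|$. By (8),

$$a-Uw^{\rm out}=-\epsilon By,\qquad B^Ta=y-\epsilon B^TBy.$$

Lemma 3, together with (6), (7) and (10), then yields

$$\kappa(\omega)|a|\lesssim|y|+\|f\|,\qquad \|w\|\lesssim(1+|\omega|)^{-1/3}|a|+\|f\|,\qquad |y|^2\lesssim\|f\|\,\|w\|.\tag{11}$$

By hypothesis, $\kappa$ never vanishes. Hence $f=0$ implies in turn that $y=0$, $a=0$ and $w=0$. There is thus no imaginary spectrum.

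*Part 1.* The function $\kappa$ is continuous, even and positive, so the hypothesis gives $\kappa(\omega)\gtrsim(1+|\omega|)^{-1/3}$ on $\mathbb R$. By (11),

$$\|w\|\lesssim\sqrt{\|f\|\,\|w\|}+\|f\|.$$

Therefore $\|w\|\lesssim\|f\|$, and Theorem 1 applies.

*Part 2.* By (10), classical closed-loop solutions satisfy $\int_0^\infty|u|^2dt\le\epsilon\|w(0)\|^2$. By linearity and density, every initial state has a trajectory with the same bound. Exponential decay of $w$ gives (3).

*Part 3.* At a resonance $\omega$, let $\phi$ have component $v_{\alpha,p}\varphi_\omega$ on line $(\alpha,p)$. By (9), $\phi^{\rm in}=v=U\phi^{\rm out}$. The closing lines give $\|\phi\|\gtrsim\omega^{-1/3}$. Hence $\psi=\phi/\|\phi\|$ satisfies

$$\gamma:=|B^T\psi^{\rm in}|\lesssim\omega^{1/3}|h(\mathbf S(\omega))|,$$

and $\gamma\to0$ along the given sequence. By (5) and (8), every classical solution, and hence every trajectory, satisfies

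$$\frac d{dt}\langle w,\psi\rangle=i\omega\langle w,\psi\rangle+\langle u,B^T\psi^{\rm in}\rangle.$$

Suppose that (3) holds. Applying it to real and imaginary parts, we obtain a trajectory from $w(0)=\psi$ with cost at most $c$. Then

$$\|w(t)\|\ge|\langle w(t),\psi\rangle|\ge1-\gamma\sqrt{ct}.$$

So $\|w(t)\|\ge1/2$ for $t\le1/(4c\gamma^2)$, and $c\ge1/(16c\gamma^2)$. This is false for small $\gamma$.

*Part 4.* Let $\mathcal A^\circ$ be the operator on the same lines with boundary condition $w^{\rm in}=0$. We first show that $\|(i\omega-\mathcal A^\circ)^{-1}\|\to0$ as $|\omega|\to\infty$. Let $w=(i\omega-\mathcal A^\circ)^{-1}f$ with $\|f\|\le1$. By (6), these $w$ lie in a compact subset of $L_2$. They also tend to zero as distributions, since $w=(f+\mathcal Lw)/(i\omega)$. This proves the claim, which implies $\|(1+i\omega-\mathcal A^\circ)^{-1}\|\to0$.

If the closed loop is not exponentially stable, Theorem 1 provides $|\omega_j|\to\infty$ and unit vectors $w_j$ with $(i\omega_j-\mathcal A)w_j\to0$. The contractions $\mathcal T_j=(1+i\omega_j-\mathcal A)^{-1}$ then satisfy $\mathcal T_jw_j-w_j\to0$.

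The difference $\mathcal F_j=\mathcal T_j-(1+i\omega_j-\mathcal A^\circ)^{-1}$ maps into the solution space of the homogeneous ODEs, so its rank is bounded. Choose unitary operators which carry the ranges of $\mathcal F_j$ and $\mathcal F_j^*$ into one fixed finite-dimensional subspace. After conjugating by them and passing to a subsequence, $\mathcal T_j$ converges in norm to a finite-rank operator $\mathcal F$.

The point $1$ is an approximate eigenvalue of $\mathcal F$, and hence an isolated eigenvalue. By convergence of Riesz projections, $\mathcal T_j$ has eigenvalues $\mu_j\to1$. The numbers $1+i\omega_j-1/\mu_j$ are eigenvalues of $\mathcal A$ whose real parts tend to zero. ∎

## VII. Integer Equations at High Frequency

We now choose lines whose gains search for solutions of (4). If $M$ is the integer nearest to a large number $\xi$, then

$$\xi^3-M^3\approx3\xi^2(\xi-M).$$

The right side can be recovered from $e^{2\pi i\xi}$ and the size of $\xi$. The left side is an integer exactly when $e^{2\pi i\xi^3}=1$. Two phases therefore supply both a variable and a test of its integrality.

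*Example 1.* For $\xi^3=1007$, we have $\xi=10.02327\ldots$ and $3\xi^2(\xi-10)=7.016\ldots$. This value of $\xi$ encodes the integer $7$.

Fix an integer $g\ge2$ with $g>\deg P$. Then fix an integer $q\ge2r+3$ such that

$$g_0:=3^{q-1}-g\sum_{l=0}^{2r+1}3^l\ \ge0.$$

For $\omega>0$, put $\xi=\omega^{1/3^q}$. For $l=0,\dots,2r+1$, put $k_l=3^{q-l}$, so that $\omega^{1/k_l}=\xi^{3^l}$. Let $S_{l,1},S_{l,2},S_{l,3}$ be the gains of the types

$$(k_l,2\pi,0),\qquad(k_l,4\pi,0),\qquad(k_l,2\pi,1).\tag{12}$$

By Lemma 2, as $\omega\to+\infty$,

$$\sigma_l:=\frac{S_{l,1}}{S_{l,2}}-1=e^{2\pi i\xi^{3^l}}-1+O(e^{-c\xi}),\qquad \rho_l:=\frac{S_{l,3}}{S_{l,1}}-1=\frac{2\pi i}{\xi^{3^l}}\big(1+O(1/\xi)\big).\tag{13}$$

For $j=0,\dots,r$, let $\xi_j=\xi^{9^j}$ and let $M_j$ be an integer nearest to $\xi_j$. Define

$$t_j=\xi_j^3-M_j^3,\qquad Y_j=\frac{9\,\sigma_{2j}^2}{\rho_{2j}\,\rho_{2j+1}},\qquad Y=(Y_1,\dots,Y_r).$$

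**Lemma 4.** *For large $\omega$,*

$$\sigma_{2j+1}=e^{2\pi it_j}-1+O(e^{-c\xi}),\qquad |t_j|\lesssim1+|Y_j|^{1/2}.$$

*If in addition $|t_j|\le\xi$, then $Y_j=t_j^2+O\big((1+t_j^2)/\xi\big)$.*

*Proof.* The first statement follows from (13), because $\xi_j^3-t_j$ is an integer.

Let $\theta=\xi_j-M_j\in[-\tfrac12,\tfrac12]$. Expanding $M_j^3=(\xi_j-\theta)^3$ gives $t_j=3\xi_j^2\theta\,(1+O(1/\xi))$. The function $\Psi(\theta)=(e^{2\pi i\theta}-1)/(2\pi i\theta)$ satisfies $|\Psi(\theta)|\ge2/\pi$ and $\Psi(\theta)=1+O(|\theta|)$. By (13),

$$Y_j=\Big(\frac{3\xi_j^2\sigma_{2j}}{2\pi i}\Big)^2\big(1+O(1/\xi)\big)=\big(t_j\Psi(\theta)+O(1/\xi)\big)^2\big(1+O(1/\xi)\big).$$

This gives the bound on $|t_j|$. If $|t_j|\le\xi$, then $\theta=O(1/\xi)$, and the last statement follows. ∎

For large $\omega$, define the test vector

$$f_e=\Big(\rho_0,\ \ (\rho_0Y_j^g)_{j=1}^r,\ \ (\sigma_{2j+1}/\rho_0)_{j=1}^r,\ \ P(Y),\ \ E(Y)-e,\ \ Y_0,\ \ Y_0F(Y)-1\Big).\tag{14}$$

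The first entry is used only to exclude imaginary eigenvalues. The second block limits the size of the variables, and the third tests integrality. The next two entries impose the equations in (4). The last two force $F(Y)$ to be large.

We call a set $\Omega$ of frequencies *ample* if there is a $c$ such that, for all large $x$, the interval $[x,x+c]$ contains $\omega^{1/3}$ for some $\omega\in\Omega$.

**Theorem 5.** *If $W_e$ is finite, then $\liminf_{\omega\to+\infty}|f_e(\omega)|>0$. If $W_e$ is infinite, then every ample set contains a sequence tending to $+\infty$ along which $f_e\to0$.*

*Proof.* Suppose that $f_e\to0$ along some sequence $\omega\to+\infty$. We show that $W_e$ is infinite.

Since $|\rho_0|\asymp1/\xi$, the second block of (14) gives $|Y_j|\lesssim\xi^{1/g}$ for $j\ge1$. By Lemma 4, $t_j^2\lesssim\xi^{1/g}$. The third block and Lemma 4 give $t_j=\nu_j+O(1/\xi)$, where the $\nu_j$ are integers depending on $\omega$. Hence

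$$Y_j=\nu_j^2+O(\xi^{1/g-1}),\qquad\nu_j^2=O(\xi^{1/g}).$$

For any fixed polynomial $Q$ of degree less than $g$, it follows that

$$Q(Y)-Q(\nu^2)=O\big(\xi^{(g-2)/g}\,\xi^{1/g-1}\big)=O(\xi^{-1/g}).$$

Apply this to $P$, $E$ and $F$. The integers $P(\nu^2)$ and $E(\nu^2)-e$ tend to zero, so they eventually vanish. By (4), $F(\nu^2)\in W_e$ from then on. The last two entries of (14) give $|F(Y)|\to\infty$, and therefore $|F(\nu^2)|\to\infty$. Thus $W_e$ is infinite.

Conversely, let $W_e$ be infinite and let $\Omega$ be ample. Fix $N\in W_e$ with $N\ge1$. By (4), choose $\nu\in\mathbb Z^r$ with $P(\nu^2)=0$, $E(\nu^2)=e$ and $F(\nu^2)=N$. Put $\nu_0=N^{-1/2}$. Starting from a large integer $K_0$, define

$$K_{j+1}=\big\lfloor(K_j^3+\nu_j)^3\big\rfloor,\qquad j=0,\dots,r-1.$$

Let $p=3^{q-2r-2}\ge3$, so that $\omega^{1/3}=(\xi_r^3)^p$. Since $\Omega$ is ample, we can choose $\omega\in\Omega$ with

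$$(\xi_r^3)^p=(K_r^3+\nu_r)^p+O(1).$$

We claim that, as $K_0\to\infty$,

$$\xi_j^3=K_j^3+\nu_j+O(\xi^{-6}),\qquad j=0,\dots,r.\tag{15}$$

For positive $x$ and $x'$ we have $|x-x'|\le|x^p-x'^p|/x^{p-1}$. Taking $x=\xi_r^3\ge\xi^3$ proves (15) for $j=r$. If (15) holds for some $j\ge1$, then $\xi_j=K_j+o(1)$. Since $\xi_j=(\xi_{j-1}^3)^3$, this gives

$$(\xi_{j-1}^3)^3=(K_{j-1}^3+\nu_{j-1})^3+O(1).$$

The same inequality with exponent $3$ proves (15) for $j-1$.

By (15), for large $K_0$ we have $M_j=K_j$ and $t_j=\nu_j+O(\xi^{-6})$. Lemma 4 now gives $Y_j\to\nu_j^2$ for all $j$, and $\sigma_{2j+1}/\rho_0=O(\xi^{-5})$ for $j\ge1$. Every entry of (14) therefore tends to zero, except $Y_0$, which tends to $1/N$.

So $\Omega$ contains arbitrarily large $\omega$ with $|f_e(\omega)|\le2/N$. As $N$ can be arbitrarily large, the proof is complete. ∎

## VIII. Construction of the Plants

*Proof of Theorem 3.* We form a ring network from the $d=3(2r+2)$ types in (12).

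*The polynomial.* Let

$$\mu=\rho_0^{\,g_0}\prod_{l=0}^{2r+1}\rho_l^{\,g}.$$

By (13) and the choice of $g_0$, we have $|\mu|\asymp\xi^{-3^{q-1}}=\omega^{-1/3}$. Multiplication by $\mu$ clears every denominator in (14). Hence $\mu f_e$ is an integer polynomial in the $\sigma_l$ and $\rho_l$, and so an integer Laurent polynomial in the gains.

Multiplying by a fixed monomial in the gains, we obtain a polynomial $h_e$ whose coefficients are affine in $e$. Let $D$ bound its degree in each variable, for all $e$. Since the gains have modulus one,

$$\omega^{1/3}|h_e(\mathbf S(\omega))|\asymp|f_e(\omega)|\qquad\text{for large }\omega.\tag{16}$$

*The closing line.* The first entry of $h_e(\mathbf S(\omega))$ does not depend on $e$ and has modulus $|\mu\rho_0|$. It is real-analytic and is nonzero for large $|\omega|$. Its set $\mathcal Z$ of real zeros is therefore finite.

By rescaling $z$, we have $S_*(\omega)=\widehat S(\ell_*^3\omega)$, where $\widehat S$ is the gain of type $(3,1,0)$. Choose $\varsigma$ so that $R(0)\ne1$. This choice does not depend on $\ell_*$. The function $\widehat S$ is analytic and nonconstant. Hence, for each nonzero $\omega\in\mathcal Z$, only finitely many $\ell_*\in[\pi,2\pi]$ give $R(\omega)=1$. Choose $\ell_*\in\pi\mathbb Q\cap[\pi,2\pi]$ avoiding all these values. Then, for every $e$, $h_e(\mathbf S(\omega))\ne0$ at every resonance.

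*The resonances.* By Lemma 2, for large $\omega$ the function $R$ has a continuous argument of the form

$$-\ell_*\omega^{1/3}-8\pi D\sum_l\omega^{1/k_l}+O(1).$$

This argument falls by more than $2\pi$ when $\omega^{1/3}$ increases by a suitable constant. The resonances therefore form an ample set.

*The equivalences.* Let $\Pi_e$ be the ring network defined by $h_e$, and let $\epsilon_e$ be the feedback gain in Definition 2. Only $B$ depends on $e$, and it does so affinely. Theorems 1 and 4 give the properties asserted for every $e$.

If $W_e$ is finite, then (16), Theorem 5 and parts 1 and 2 of Theorem 4 give exponential stability and stabilizability. Exponential stability implies statement 3.

If $W_e$ is infinite, then (16), Theorem 5 and part 3 of Theorem 4 show that $\Pi_e$ is not stabilizable. By part 2, the closed loop is not exponentially stable. By part 4, statement 3 fails as well.

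*Rational coefficients.* Every length $\ell$ belongs to $\pi\mathbb Q$. The substitution $z=\ell x/\pi$ therefore gives constant rational coefficients on $[0,\pi]$. Alternatively, the substitution

$$z=\frac{4\ell}{\pi}\arctan x,\qquad\partial_z=\frac{\pi}{4\ell}(1+x^2)\,\partial_x,\tag{17}$$

gives equations on $[0,1]$ with coefficients in $\mathbb Q[x]$ and rational boundary matrices. This is the form (1)–(2). The norm on each line becomes the $L_2$ norm with weight $4\ell/(\pi(1+x^2))$. ∎

## IX. Zeros of Parabolic Systems

We now turn to the vector-valued version of the equation studied in [4], with actuation and measurement at both ends:

$$w_t=a(x)w_{xx}+b(x)w_x+c(x)w,\qquad u=\begin{bmatrix}w_x(0)\\w_x(1)\end{bmatrix},\qquad y=G\,\Gamma w.\tag{18}$$

Here $a,b,c$ are $n\times n$ matrices over $\mathbb Q[x]$, with $a(x)+a(x)^T>0$ on $[0,1]$. The vector $\Gamma w$ lists $w$ and $w_x$ at both ends, and $G$ is a rational $2n\times4n$ matrix.

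A number $s\in\mathbb C$ is a *zero* if some input sustains a nonzero solution $e^{st}w(x)$ with $y=0$. The system is *minimum phase* if it has no zero with $\operatorname{Re}s\ge0$.

**Theorem 6.** *For some fixed $n$, it is undecidable whether a system of the form (18) is minimum phase. This remains true under the promise that either every zero has real part at most $-1$, or infinitely many zeros have real part above $1/2$.*

*Proof.* We first construct a system (18) whose zeros are exactly the eigenvalues of $\mathcal A_e$.

Consider one line of $\Pi_e$, of type $(k,\ell,\beta)$, and put $\chi=(-1)^{m+1}$. For fixed $s$, extend each $X=(X_0,\dots,X_{2k-1})\in\mathbb C^{2k}$ to a sequence by

$$X_{2k+j}=sX_j+\beta k\,X_{2k+j-4},\qquad j\ge0.\tag{19}$$

Let $T$ be the matrix of the shift $(TX)_j=X_{j+1}$ on this space. On $[0,\ell]$, consider the two systems

$$X'=(T^k+\chi T^2)X,\qquad V'=T^kV.\tag{20}$$

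*Both systems are parabolic eigenvalue equations.* Split $X$ into $p=(X_0,\dots,X_{k-1})$ and $\tilde p=(X_k,\dots,X_{2k-1})$. The first system reads

$$p_j'=X_{k+j}+\chi X_{j+2},\qquad\tilde p_j'=X_{2k+j}+\chi X_{k+j+2},\qquad0\le j<k.$$

Iterating (19) shows that, for $0\le j<k$, the entry $X_{2k+j}$ equals $s(X_j+\beta kX_{j-4}+\cdots)$ plus an $s$-independent multiple of an entry of $X$. Terms with negative index are omitted. Since $j+2-k<j$, the system has the form

$$p'=F_1p+E_1\tilde p,\qquad\tilde p'=sE_2p+F_2p+F_3\tilde p.$$

All five matrices are integral and independent of $s$, and $E_1,E_2$ are lower triangular with unit diagonal. Eliminating $\tilde p=E_1^{-1}(p'-F_1p)$ gives

$$sp=a_0p''+b_0p'+c_0p,\qquad a_0=(E_1E_2)^{-1}.$$

The matrix $a_0$ is lower triangular with unit diagonal. Conjugating by $\operatorname{diag}(1,\delta,\dots,\delta^{k-1})$, for a small rational $\delta>0$, makes $a_0+a_0^T$ positive definite. The vector $X$ is an invertible, rational, $s$-independent linear function of $(p,p')$. The same argument, with $\chi$ replaced by $0$, applies to $V$.

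*The two systems reproduce the line.* Impose the $3k$ conditions

$$X(\ell)=V(\ell),\qquad X_j(0)=0\quad\text{for odd }j<2k.\tag{21}$$

Let $Z(z)=e^{\chi zT^2}X(0)$. Since powers of $T$ commute, the first condition is equivalent to $V(0)=Z(\ell)$. The function $\varphi=Z_0$ satisfies $\varphi^{(j)}=\chi^jZ_{2j}$. Thus (19) gives

$$\chi\big(\varphi^{(k)}-\beta k\,\varphi^{(k-2)}\big)=s\varphi,$$

which is $\mathcal L\varphi=s\varphi$. Up to the signs $\chi^j$, the Cauchy data of $\varphi$ at $0$ and at $\ell$ are the even-indexed entries of $X(0)$ and of $V(0)$, respectively. Hence $(X,V)\mapsto\varphi$ is a linear bijection from the solutions of (20)–(21) onto all solutions of $\mathcal L\varphi=s\varphi$.

*The output.* Carry out this construction for every line. The boundary conditions of $\mathcal A_e$, including the clamping conditions, number $k$ per line. They become rational, $s$-independent conditions on the vectors $X(0)$ and $V(0)$. Together with (21), this gives $4k$ conditions for the $2k$ parabolic components attached to each line. Take the residuals of all these conditions as the output $y$.

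Finally, apply (17) on each line. This multiplies each block $a_0$ by a positive polynomial and yields a system of the form (18), with $n$ independent of $e$. Its zeros are exactly the eigenvalues of $\mathcal A_e$.

*The reduction.* Replacing $(a,b,c)$ by $(Na,Nb,Nc+I)$ moves each zero $s$ to $Ns+1$. By Theorem 3, if $e\in\mathrm{FIN}$, then all zeros have real part at most $-1$ for large $N$. If $e\notin\mathrm{FIN}$, then infinitely many have real part above $1/2$ for every $N\ge1$. As in Corollary 1, an algorithm separating these cases would enumerate FIN. ∎

## X. Conclusion

We have shown that exponential stability and boundary stabilizability are undecidable for coupled linear PDEs of sufficiently high order on an interval. No choice of Lyapunov parameterization, integral inequality or positivity certificate can therefore make a sound, computable SDP hierarchy complete for this class. Any converse theorem for such a hierarchy must restrict the equations. For second-order parabolic systems with actuation and measurement at both ends, the minimum-phase property is undecidable.

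It remains open how low the order in Theorem 3 can be, and in particular whether exponential stability is decidable for networks of strings and beams. Our proof also uses lengths in $\pi\mathbb Q$, and does not settle the case of constant rational coefficients on $[0,1]$.

## Appendix

*Proof of Lemma 1.* Put $\mathcal L_p=(-1)^{p+1}\partial_z^{2p+1}$, so that $\mathcal L=\mathcal L_m+\beta k\mathcal L_{m-1}$. For clamped $w,v$ and $p\in\{m-1,m\}$, integrating by parts $p$ times gives

$$\langle\mathcal L_pw,v\rangle=-\langle w^{(p+1)},v^{(p)}\rangle.\tag{22}$$

Hence

$$\langle\mathcal L_pw,v\rangle+\langle w,\mathcal L_pv\rangle=-\big[w^{(p)}\overline{v^{(p)}}\big]_0^\ell.$$

The right side vanishes for $p=m-1$, which proves (5).

Next, take $v=(\ell-z)w$ in (22). This function is clamped, and $v^{(p)}=(\ell-z)w^{(p)}-p\,w^{(p-1)}$. One more integration by parts gives

$$2\operatorname{Re}\langle\mathcal L_pw,(\ell-z)w\rangle=\ell\,|w^{(p)}(0)|^2-(2p+1)\|w^{(p)}\|^2.$$

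Suppose that $w^{\rm in}=0$ and $f=(i\omega-\mathcal L)w$. Then

$$k\|w^{(m)}\|^2\le2\operatorname{Re}\langle f,(\ell-z)w\rangle\le2\ell\,\|f\|\,\|w\|.$$

By Poincaré's inequality, $\|w\|_{H^1}\lesssim\|f\|$. By (5), $|w^{\rm out}|^2=2\operatorname{Re}\langle f,w\rangle\lesssim\|f\|^2$.

In particular, the homogeneous problem with $w^{\rm in}=0$ has only the zero solution. It has $k$ boundary conditions and order $k$. Hence $\varphi_\omega$ exists, is unique, and is analytic in $\omega$ by Cramer's rule. Identity (5) gives $|S|=1$, and conjugation gives $S(-\omega)=\overline{S(\omega)}$. Applying the two estimates above to $w-w^{\rm in}\varphi_\omega$ proves (6). ∎

*Proof of Lemma 2.* The function $e^{-i\eta\lambda z}$ solves $\mathcal Lw=i\omega w$ exactly when

$$\lambda^k+\beta k\eta^{-2}\lambda^{k-2}=1.$$

For large $\eta$, the roots are simple and satisfy

$$\lambda_j=e^{2\pi ij/k}+O(\beta\eta^{-2})\quad(|j|\le m),\qquad\lambda_0=1-\beta\eta^{-2}+O(\beta\eta^{-4}).\tag{23}$$

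The root $\lambda_0$ is real. For $j\ne0$, $\operatorname{Im}\lambda_j$ has the sign of $j$ and is bounded away from zero. Write

$$\varphi_\omega(z)=(-i\eta)^{-m}\Big(\sum_{j\le0}c_je^{-i\eta\lambda_jz}+\sum_{j>0}c_je^{-i\eta\lambda_j(z-\ell)}\Big).$$

Let $\delta_{pm}$ be the Kronecker symbol. Up to errors $O(e^{-c\eta}\max_j|c_j|)$, the boundary values of $\varphi_\omega$ give, for $p=0,\dots,m$,

$$\sum_{j\le0}c_j\lambda_j^p=\delta_{pm},\qquad c_0e^{-i\ell\eta\lambda_0}\lambda_0^p+\sum_{j>0}c_j\lambda_j^p=S(\omega)\,\delta_{pm}.\tag{24}$$

Omitting the second equation for $p=m$ leaves a block triangular system for the $c_j$. Its diagonal blocks are uniformly invertible Vandermonde matrices. The $c_j$ are therefore bounded, and the errors in (24) are $O(e^{-c\eta})$.

Combine the first equations using the coefficients of the monic polynomial $\prod_{j<0}(\lambda-\lambda_j)$, and the second using those of $\prod_{j>0}(\lambda-\lambda_j)$. This gives

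$$c_0\prod_{j<0}(\lambda_0-\lambda_j)=1+O(e^{-c\eta}),\qquad S(\omega)=e^{-i\ell\eta\lambda_0}\prod_{j=1}^m\frac{\lambda_0-\lambda_j}{\lambda_0-\lambda_{-j}}+O(e^{-c\eta}).$$

By (23), the last product equals $\vartheta_k+O(\beta\eta^{-2})$, where

$$\vartheta_k=\prod_{j=1}^m\frac{1-e^{2\pi ij/k}}{1-e^{-2\pi ij/k}}$$

has modulus one. Substituting the expansion of $\lambda_0$ gives both formulas for $S$.

Finally, $|c_0|\asymp1$, while each exponential with $j\ne0$ has $L_2$ norm $O(\eta^{-1/2})$. Hence $\|\varphi_\omega\|\asymp\eta^{-m}$. ∎
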